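# Beyond Input Perturbation: Near-Optimal Private Release of Euclidean and ℓ₁ Distances Without Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

Under ρ-distance differential privacy (DP), adding noise to an $n$-point distance matrix gives entrywise error $\widetilde O(\rho\sqrt n/\varepsilon)$. Sketching methods do much better on geometric data, but they need coordinates. We show that the matrix alone suffices for every metric of negative type. This class contains all subsets of $\ell_p$ for $1\le p\le2$, in any dimension.

Our mechanism runs in polynomial time and is private on all metrics. On inputs of negative type, it preserves every distance up to a factor $1+\gamma$ and an additive error $\widetilde O(\rho/(\varepsilon\gamma^2))$. Under pure privacy the error is $\widetilde O(\rho/(\varepsilon\gamma^3))$. Both bounds are optimal up to logarithms, already for Euclidean inputs, when $\gamma\ge n^{-1/6}$ is below a small constant and $\delta\le\varepsilon/n$.

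The range of $p$ is sharp. For each $p>2$, some constant stretch above 1 still forces error $\widetilde\Omega(\rho\sqrt n/\varepsilon)$ when $\delta\le\varepsilon/n$. Finally, if running time and a constant-factor loss in stretch are ignored, any hereditary class that compresses to $b$ bits per point can be released with error $\widetilde O(\rho\sqrt b/\varepsilon)$ under approximate privacy.

## 1 Introduction

Suppose a curator knows the distances among $n$ individuals and has no other representation of them. Anonymous (2026) showed that Gaussian noise on each distance gives a reusable private matrix with error $\widetilde O(\rho\sqrt n/\varepsilon)$. They also showed that this is nearly optimal for purely additive error on general metrics, and raised the question of what else can be done without coordinates.

For Euclidean data the gap is large. Given coordinates, one can project randomly and add noise (Kenthapadi et al., 2013; Zou et al., 2026). This costs a factor $1+\gamma$ and removes the polynomial dependence on $n$.

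Reconstructing coordinates from the matrix does not transfer that guarantee. A neighbor of a Euclidean matrix need not be Euclidean. Even when it is, the reconstruction is unstable: lifting the midpoint of a segment of length $2\Lambda$ by $\sqrt{\rho\Lambda}$ changes its distances to the endpoints by less than $\rho$. We determine for which $\ell_p$ spaces the gap can be closed, and at what cost.

**Privacy model.** We use the model of Anonymous (2026), which adapts that of Epasto et al. (2023). Let $\mathcal M_n$ be the set of pseudometrics on $[n]$.

**Definition 1.1.** Two symmetric matrices are *ρ-neighbors* if they agree outside one row and the matching column, and differ by at most $\rho$ in each entry. A mechanism $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in O]\le e^\varepsilon\Pr[\mathcal A(D')\in O]+\delta$ for all ρ-neighbors $D,D'\in\mathcal M_n$ and all events $O$.

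**Definition 1.2.** An *$(s,\alpha)$-release* for a class $\mathcal C$ is a mechanism that is private on all of $\mathcal M_n$ and has the following guarantee. On each $D\in\mathcal C$, with probability at least $1-\beta$, its output satisfies
$$D_{ij}\le\widehat D_{ij}\le sD_{ij}+\alpha\qquad\text{for all }i,j.$$
We call $s$ the *stretch*. Lower bounds use $\beta=1/3$.

A metric $D$ has *negative type* if the distances $\sqrt{D_{ij}}$ are Euclidean. Examples include $\ell_p$ metrics for $1\le p\le2$, and hence tree, Hamming, Jaccard and Kendall distances. Throughout, $u=\rho/\varepsilon$.

**Our contributions.** The main result is the trade-off between stretch and additive error for this class.

**Result 1** (Informal version of Theorems 1 and 2)**.** Metrics of negative type have a polynomial-time $(1+\gamma,\widetilde O(u/\gamma^2))$-release for $\delta>0$, and a polynomial-time $(1+\gamma,\widetilde O(u/\gamma^3))$-release for $\delta=0$. One output serves all $\gamma\in(0,1]$. For small $\gamma\ge n^{-1/6}$ and $\delta\le\varepsilon/n$, both errors are optimal up to logarithms, even on Euclidean inputs.

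Equivalently, for $\delta>0$, a distance $d$ is released with error $\widetilde O(u+u^{1/3}d^{2/3})$, and the exponent $2/3$ cannot be lowered. The next result treats other geometries.

**Result 2** (Informal version of Theorems 3 and 4)**.**

- For every $2<p<\infty$ there is $s_p>1$ such that any fixed stretch below $s_p$ requires error $\widetilde\Omega(u\sqrt n)$ on $\ell_p$ inputs, when $\delta\le\varepsilon/n$. Moreover, $s_p\to3$ as $p\to\infty$.
- A hereditary class that compresses to $b$ bits per point at constant stretch $s$ has a release, not necessarily efficient, with stretch arbitrarily close to $2s+1$. Its error is $\widetilde O(u\sqrt b)$ for $\delta>0$ and $\widetilde O(ub)$ for $\delta=0$. For classes closed under scaling, the pure bound has a converse.

**Application to downstream tasks.** Our output is a pseudometric, so ordinary algorithms can run on it. Table 1 lists the resulting pairs (factor, additive error).

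| Problem | Anonymous (2026), all metrics | This paper, negative type |
|---|---|---|
| Metric release | $(1,\ u\sqrt n)$ | $(1+\gamma,\ u)$ |
| Minimum spanning tree | $(1,\ un^{3/2})$ | $(1+\gamma,\ un)$ |
| Single-linkage merge heights | $(1,\ u\sqrt n)$ | $(1+\gamma,\ u)$ |
| $k$-median in polynomial time | $(O_\eta(1),\ un^{1+\eta}k^{1/2-\eta})$ | $(O(1),\ un)$ |
| $k$-means | $(16,\ u^2nk)$, exponential time | $(O(1),\ u^2n)$ |
| $(k,z)$-coreset | $(1\pm\gamma,\ u^zn^{1+z/2})$ | $(1\pm\gamma,\ u^zn)$ |

*Table 1: Here $\gamma$ is fixed and logarithms are omitted. The last column comes from one release, takes polynomial time, and also holds under pure privacy.*

Earlier work and the origins of our tools are discussed in Appendix B.

## 2 Preliminaries

We assume $n\ge2$, $0<\varepsilon\le1$, $0\le\delta\le1/2$ and $0<\beta\le1/3$. The notation $\widetilde O$ hides powers of $\log(n/\beta)$ and, if $\delta>0$, of $\log(1/\delta)$. Running times are in real arithmetic.

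We use post-processing, basic composition and group privacy (Dwork & Roth, 2014). Group privacy says that inputs joined by $k$ neighboring steps satisfy the DP inequality with parameters $(k\varepsilon,ke^{k\varepsilon}\delta)$. Since $\mathcal M_n$ is convex, any two $k\rho$-neighbors are joined by $k$ such steps. We write
$$\rho'=\lfloor1/\varepsilon\rfloor\rho\ge u/2.$$

A *correlation matrix* is a positive semidefinite matrix with unit diagonal, that is, a Gram matrix of unit vectors.

**Proposition 2.1** (Schoenberg, 1938)**.** *If $D$ has negative type and $r>0$, then $(e^{-D_{ij}/r})_{ij}$ is a correlation matrix.*

## 3 Private Metric Release

### 3.1 Upper Bound

**Theorem 1.** *Let $\vartheta=1/3$ if $\delta>0$, and $\vartheta=1/4$ if $\delta=0$. There is a polynomial-time $(\varepsilon,\delta)$-DP mechanism on $\mathcal M_n$ that outputs $\widehat D\in\mathcal M_n$. If $D$ has negative type, then with probability at least $1-\beta$,*
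$$0\le\widehat D_{ij}-D_{ij}\le\widetilde O\big(u+u^{\vartheta}D_{ij}^{1-\vartheta}\big)\qquad\text{for all }i,j.$$
*On this event, $\widehat D_{ij}\le(1+\gamma)D_{ij}+\widetilde O(u\gamma^{1-1/\vartheta})$ for every $\gamma\in(0,1]$.*

The theorem follows from a statement about similarity matrices.

**Proposition 3.1.** *There is a mechanism on symmetric matrices that is $(\varepsilon,\delta)$-DP for Δ-neighbors and runs in time $\mathrm{poly}(n,1+\varepsilon/\Delta)$. On any correlation matrix $K$, with probability at least $1-\beta$, it estimates every entry within $\widetilde O((\Delta/\varepsilon)^\vartheta)$. Here $\widetilde O$ also hides powers of $\log(2+\varepsilon/\Delta)$.*

**High-level overview.** A public online predictor guesses the entries of $K$, and private tests detect its mistakes. A point pays only for the detected mistakes that involve it. At accuracy $\eta$ there are $\widetilde O(n/\eta^2)$ mistakes, so the average point pays little. However, a few points may be involved in nearly all of them, and their rows must still be released.

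We replace such a point by a *proxy*, a short linear combination of points with nearly the same inner products. Proxies also have limited budgets, so each may be copied twice. This gives a tree of logarithmic depth. Each copy is learned by a perceptron that also controls its norm, so errors add along the tree instead of doubling.

Points used too often in these tests are set aside. They form at most half of the points, and only the pairs among them remain unanswered. We then recurse on them.

#### Private tests

A *test* is an affine function $f(K)=f_0+\sum_{i,j}F_{ij}K_{ij}$. Its *load* on a point $z$ is
$$\ell(z)=\sum_j(|F_{zj}|+|F_{jz}|).$$
Changing row and column $z$ by at most $\Delta$ per entry changes $f$ by at most $\Delta\ell(z)$. An answer is *$a$-accurate* if "yes" implies $f(K)\ge-a$ and "no" implies $f(K)\le a$.

**Lemma 3.2.** *Suppose a procedure chooses at most $Q$ tests adaptively and sees only their answers. Suppose that, for some $S\ge W$ and for every sequence of answers:*

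1. *each test has total load $\sum_z\ell(z)\le W$;*
2. *for each $z$, the loads on $z$ of the tests answered yes sum to at most $S$.*

*Then the tests can be answered with $(\varepsilon,\delta)$-DP for Δ-neighbors so that, with probability at least $1-\beta$, all answers are $a$-accurate, where*
$$a=O\Big(\frac\Delta\varepsilon\log\frac{nQ}\beta\Big)\cdot\begin{cases}\sqrt{SW}\,\log(1/\delta),&\delta>0,\\ S,&\delta=0.\end{cases}$$

*Proof.* Fix neighbors $K,K'$ that differ at the point $z$.

*Approximate privacy.* Let $\lambda=2\ln(1/\delta)/\varepsilon\ge1$ and $\sigma=10\lambda\Delta\sqrt{SW}$. Answer yes with probability $\pi=1/(1+e^{-f(K)/\sigma})$. A union bound gives accuracy $\sigma\ln(Q/\beta)$.

For one test, put $x=(f(K)-f(K'))/\sigma$, so that $\lambda|x|\le1/10$. Let $Z=1-\pi+\pi e^{-x}$. The likelihood ratio of $K$ to $K'$ is $Z$ for no and $Ze^x$ for yes. We have
$$Z^\lambda\big(1-\pi+\pi e^{\lambda x-3\lambda^2x^2}\big)\le\exp\Big(\pi\big[\lambda(e^{-x}-1)+e^{\lambda x-3\lambda^2x^2}-1\big]\Big)\le1.$$
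For the last step, use $e^t\le1+t+t^2$ on $[-1,1]$. It bounds the bracket by $\lambda x^2-3\lambda^2x^2+(1.3\lambda x)^2\le0$.

Let $R$ be the likelihood ratio of the transcript so far. The display says that $R^\lambda\exp(-3\lambda^2\sum_{\rm yes}x^2)$ is a supermartingale under $K$. Every transcript has
$$\sum_{\rm yes}x^2\le\frac{\Delta^2SW}{\sigma^2}=\frac1{100\lambda^2}.$$
Hence $\mathbb E R^\lambda\le e^{0.03}$. Markov's inequality gives $\Pr[R>e^\varepsilon]\le e^{0.03}\delta^2\le\delta$, which implies privacy.

*Pure privacy.* Draw $\theta_j\sim\mathrm{Lap}(2\Delta/\varepsilon)$ once for each point. Answer yes if $f(K)+\nu\ge\sum_j\ell(j)\theta_j$, where $\nu\sim\mathrm{Lap}(4\Delta S/\varepsilon)$ is fresh. Accuracy follows from Laplace tails and $W\le S$.

Fix a transcript. Raise $\theta_z$ by $\Delta$, and raise the noise of each yes test by $2\Delta\ell(z)$. This translation maps noise producing the transcript on $K$ to noise producing it on $K'$. It changes the density by a factor of at most $e^{\varepsilon/2}e^{\varepsilon/2}$. □

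#### The predictor

On a set of $m\ge2$ points, the predictor keeps a symmetric matrix $Y$, initially zero, and predicts $X=me^Y/\operatorname{tr}e^Y$. Fix $0<\eta\le1$. An *update* $(i,y,\chi)$, with $i\ne y$ and $\chi=\pm1$, adds $\log(I+H)$ to $Y$, where
$$H=\tfrac{\chi\eta}2\big(e_ie_y^\top+e_ye_i^\top\big).$$

**Lemma 3.3.** *If $K$ is an $m\times m$ correlation matrix and every update satisfies $\chi(K_{iy}-X_{iy})\ge\eta$, then there are at most $2m\ln m/\eta^2$ updates.*

*Proof.* The potential $\Phi=m\ln\operatorname{tr}e^Y-\langle Y,K\rangle$ starts at $m\ln m$. It is nonnegative because $\langle Y,K\rangle\le m\lambda_{\max}(Y)$.

By the Golden–Thompson inequality, an update raises the first term by at most $\langle X,H\rangle=\chi\eta X_{iy}$. Since $\log(I+H)\succeq H-H^2$, it raises $\langle Y,K\rangle$ by at least $\chi\eta K_{iy}-\eta^2/2$. So $\Phi$ drops by at least $\eta^2/2$. □

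#### The algorithm

Let $h=\lceil\log_2n\rceil$, and let $1/\eta$ be an integer that is at least $8h$. Set
$$T=5/\eta^2,\qquad L=8h/\eta^2,\qquad N_d=1+3d/h.$$
The algorithm works in phases, each on a set $A$ of points. A *proxy* is a vector $c\in\mathbb R^A$ together with a depth. Points collect *marks* during a phase. A point is *live* while it has fewer than $L$ marks, and *dead* afterwards.

**Algorithm 1.** `Copy`, applied to a proxy $c$ of depth $d$.

1. Set $c'=0$.
2. Pose the following tests in order. After any yes, perform its action and restart this step.
   - *Copy tests.* For each live $y$ and each $\chi=\pm1$, test $\chi(K(c-c'))_y-2\eta$. On yes, add $\chi\eta e_y$ to $c'$ and mark $y$.
   - *Norm test.* Test $h\eta(c'^\top Kc'-N_d)-2\eta$. On yes, multiply $c'$ by $1-\frac1{32h}$.
3. When a full pass gives only no, return $c'$ with depth $d+1$.

**Algorithm 2.** `Kernel-Release`.

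Start with $A=[n]$. While $m=|A|\ge2$, run the following phase.

1. Clear all marks and start a fresh predictor on $A$.
2. For each $i\in A$, live or dead, take a complete binary tree of depth $h$. Put the proxy $e_i$ at its root and make it the current proxy $c$. Then, for each $y\in A\setminus\{i\}$, repeat the following while $y$ is live.
   - Pose the *comparison tests* $\chi((Kc)_y-X_{iy})-(3h+2)\eta$ for $\chi=\pm1$, stopping at a yes.
   - If both answers are no, record $X_{iy}$ as the estimate of $K_{iy}$ and go to the next $y$.
   - Otherwise, update the predictor with $(i,y,\chi)$ and mark $y$. If this was the $L$-th yes comparison using $c$, move to the next tree node in preorder. Fill that node by applying `Copy` to its parent, and make the result current.
3. Replace $A$ by its set of dead points.

The algorithm aborts, and outputs zero, if one call of `Copy` reaches $T$ yes answers or if one phase reaches $mL/4$ yes comparisons.

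We first bound the loads. This step assumes nothing about the input or the noise.

**Lemma 3.4.** *For every sequence of answers, Algorithm 2 has at most $h$ phases and poses $\mathrm{poly}(n/\eta)$ tests. It satisfies the conditions of Lemma 3.2 with $W=50h/\eta$ and $S=O(h^4/\eta^3)$.*

*Proof.* A phase has at most $mL/4$ yes comparisons, so it calls `Copy` at most $m/4$ times. In particular, no tree runs out of nodes. The number of marks is at most $mL/4+mT/4\le mL/2$, so at most $m/2$ points die. The bounds on phases and tests follow.

Every proxy, finished or not, has $\|c\|_1\le\eta T=5/\eta$. The loads therefore have two kinds of terms.

- A comparison or copy test at $y$ puts a *direct* load of at most $10/\eta$ on $y$.
- Each proxy $c$ in a test puts an *indirect* load on every $z$. This is at most $|c_z|$ in a comparison or copy test. In a norm test it is $2h\eta\|c\|_1|c_z|\le10h|c_z|$.

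Thus each test has total load at most $50h/\eta$.

Fix a point $z$ and a phase. Every yes test with a direct load on $z$ marks $z$. These loads sum to at most $10L/\eta$.

Let $\bar c_z$ be the largest value of $|c_z|$ during the life of a proxy $c$. Apart from the root $e_z$, a coefficient at $z$ grows only when $z$ is marked, and then by at most $\eta$. Hence $\sum_c\bar c_z\le1+\eta L$, where the sum is over all proxies of the phase.

A proxy occurs in at most $T$ yes tests while it is built, $L$ yes comparisons, and $2T$ yes tests while its children are built. This is at most $4L$ in total. The indirect loads of yes tests on $z$ therefore sum to at most
$$4L\cdot10h\cdot(1+\eta L)=O(h^3/\eta^3).$$
Summing over the phases gives $S$. □

**Lemma 3.5.** *If $K$ is a correlation matrix and all answers are η-accurate, then Algorithm 2 does not abort and estimates every off-diagonal entry within $9h\eta$.*

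*Proof.* Write $K_{ij}=\langle x_i,x_j\rangle$ with unit vectors $x_i$, and let $v(c)=\sum_zc_zx_z$. These vectors appear only in the analysis. We claim that each finished proxy $c$ of depth $d$ in the tree of $i$ satisfies
$$\|v(c)\|^2\le N_d,\qquad|\langle v(c)-x_i,x_y\rangle|\le3d\eta\quad\text{for all live }y.\tag{1}$$
This holds at the root. Once true, it stays true, because the live set only shrinks during a phase.

Consider a call of `Copy` on such a proxy, and write $v=v(c)$ and $v'=v(c')$. The potential $\|v-v'\|^2$ starts at $\|v\|^2\le4$. We show that each yes lowers it by at least $\eta^2$. By induction, this also keeps $\|v'\|\le4$.

- A yes copy test gives $\chi\langle v-v',x_y\rangle\ge\eta$. The potential changes by at most $-2\eta^2+\eta^2$.
- A yes norm test gives $\|v'\|^2\ge N_d+1/h$. Hence $2\langle v',v'-v\rangle\ge\|v'\|^2-\|v\|^2\ge1/h$. With $t=1/(32h)$, the potential changes by at most $-t/h+16t^2=-1/(64h^2)\le-\eta^2$.

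So the call has at most $4/\eta^2<T$ yes answers. Its last pass gives $\|v'\|^2\le N_d+3/h=N_{d+1}$, and $|\langle v-v',x_y\rangle|\le3\eta$ for every live $y$. This proves (1) for the child.

By (1), the current proxy always has $|(Kc)_y-K_{iy}|\le3h\eta$ for live $y$. A yes comparison therefore implies $\chi(K_{iy}-X_{iy})\ge\eta$. By Lemma 3.3 there are at most $2m\ln m/\eta^2<mL/4$ of them, so the phase does not abort.

Two no answers imply $|K_{iy}-X_{iy}|\le(6h+3)\eta\le9h\eta$. Finally, if $y$ is live at the end of a phase, then every pair in $A$ containing $y$ has been recorded. All other pairs pass to the next phase. □

*Proof of Proposition 3.1.* Run Algorithm 2 with the answers of Lemma 3.2. Privacy follows from Lemma 3.4. The accuracy of the answers is
$$a=\widetilde O\big(\Delta/(\varepsilon\eta^2)\big)\ \text{ if }\delta>0,\qquad a=\widetilde O\big(\Delta/(\varepsilon\eta^3)\big)\ \text{ if }\delta=0.$$
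So $a\le\eta$ for a suitable $\eta=\widetilde O((\Delta/\varepsilon)^\vartheta)$, and Lemma 3.5 applies. If this $\eta$ exceeds $1/(8h)$, output zero instead. The error is then at most $1<8h\eta$. □

*Proof of Theorem 1.* Let $J=\lceil2\log_2n\rceil$ and $r_t=2^tu$ for $0\le t\le J$. Divide $\varepsilon,\delta,\beta$ equally among the following $J+2$ releases.

- For each $t$, apply Proposition 3.1 to $K^t=(e^{-D_{ij}/r_t})_{ij}$ with $\Delta=\rho/r_t$. Call the result $\widehat K^t$.
- Add independent noise to the entries of $D$, Gaussian if $\delta>0$ and Laplace otherwise. Call the result $\widetilde D$.

By Proposition 2.1, there is a public $P=\widetilde O(1)$, with $P\ge1$, such that the following holds with probability at least $1-\beta$. Each $\widehat K^t$ has entrywise error at most $\tau_t=P(u/r_t)^\vartheta$, and $\widetilde D$ has entrywise error at most a public bound $\tau\le Pnu$.

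Define
$$U_{ij}=\min\Big\{\widetilde D_{ij}+\tau,\ \min_t\big[-r_t\ln(\widehat K^t_{ij}-\tau_t)\big]\Big\},$$
omitting logarithms of nonpositive numbers. Output the shortest-path metric $\widehat D$ of the weights $\max(U_{ij},0)$. On the success event, every term in the minimum is at least $D_{ij}$. The triangle inequality for $D$ then gives $D\le\widehat D\le U$.

To bound $U_{ij}$, let $R=\max\{D_{ij},(11P)^{1/\vartheta}u\}$. If $R\le r_J$, choose $t$ with $R\le r_t\le2R$. Then $K^t_{ij}\ge1/e$ and $\tau_t\le1/11$, so
$$U_{ij}-D_{ij}\le-r_t\ln(1-2e\tau_t)\le11r_t\tau_t\le22Pu^\vartheta R^{1-\vartheta}.$$
Otherwise $R>n^2u$, and $U_{ij}-D_{ij}\le2\tau\le2P\sqrt{uR}\le2Pu^\vartheta R^{1-\vartheta}$. This proves the first claim.

The second follows from the weighted AM–GM inequality, which gives $Bu^\vartheta d^{1-\vartheta}\le\gamma d+B^{1/\vartheta}u\gamma^{1-1/\vartheta}$ for all $B,d\ge0$. □

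**Remark 1.** The curator need not know whether $D$ has negative type. If $\widehat D_{ij}<\widetilde D_{ij}-\tau$ for some pair, output the shortest-path metric of $\max(\widetilde D+\tau,0)$ instead. Theorem 1 still holds, and with probability at least $1-\beta$ the error is at most $2\tau$ on any metric. So the mechanism also retains the guarantee of input perturbation, up to logarithms.

### 3.2 Lower Bound

**Theorem 2.** *There is an absolute constant $\gamma_0>0$ such that the following holds for $n^{-1/6}\le\gamma\le\gamma_0$ and $\delta\le\varepsilon/n$. Every $(\varepsilon,\delta)$-DP $(1+\gamma,\alpha)$-release for $n$-point Euclidean metrics has $\alpha=\Omega(u/\gamma^2)$. If $\delta=0$, then $\alpha=\Omega(u/\gamma^3)$.*

The hard instance has *clients* and *hubs*. Each client holds about $\gamma^{-2}$ secrets, and each secret is visible in two places. It changes a client–hub distance by a relative amount $\gamma$, but the hub is involved in too many secrets to reveal them. It also changes client–client distances, but only by a relative amount $\gamma^2$. We perturb the two channels separately and show that together they carry too little information. The proof is in Appendix C.

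## 4 DP Spanning Trees, Clustering, and Coresets

**Corollary 4.1.** *Let $D$ have negative type, fix $z\ge1$, and condition on the success event of Theorem 1. For every $\gamma\in(0,1]$, the following hold with $\alpha=\widetilde O(u\gamma^{1-1/\vartheta})$.*

1. *A $c$-approximate minimum spanning tree, tour or perfect matching for $\widehat D$ has true cost at most $c(1+\gamma)\mathrm{OPT}+cn\alpha$.*
2. *A single-linkage merge height equal to $t$ in $D$ lies in $[t,(1+\gamma)t+\alpha]$ in $\widehat D$.*
3. *A $c$-approximate $(k,z)$-clustering for $\widehat D$ has true cost at most $c(1+O_z(\gamma))\mathrm{OPT}+O_z(cn\alpha^z/\gamma^{z-1})$.*
4. *A $(1\pm\gamma)$-coreset for $\widehat D$ estimates the true cost of every set of $k$ centers within a factor $1\pm O_z(\gamma)$ and an additive error $O_z(n\alpha^z/\gamma^{z-1})$.*

*Proof.* For item 1, sum $D\le\widehat D\le(1+\gamma)D+\alpha$ over at most $n$ edges. For item 2, a merge height is the minimum over paths of the largest edge, so it inherits the same inequalities. For items 3 and 4, convexity gives
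$$D_{ij}^z\le\widehat D_{ij}^z\le(1+\gamma)^{2z-1}D_{ij}^z+(1+1/\gamma)^{z-1}\alpha^z.$$
Minimize over the centers $j$ and sum over $i$. □

For fixed $\gamma$, the additive term in item 3 is $\widetilde O(nu^z)$. Up to logarithms, this is the order of the lower bound on expected cost in Theorem 6 of Anonymous (2026). The hard instances there are ultrametrics, so they have negative type.

## 5 Beyond Negative Type

Among the $\ell_p$ spaces, the guarantee of Theorem 1 stops exactly at $p=2$.

**Theorem 3.** *For $2<p<\infty$, let*
$$\omega=(2^{p-2}-1)^{1/p},\qquad s_p=\Big(\frac{2^{p-2}+(1+\omega)^p}2\Big)^{1/p}.$$
*Then $s_p>1$, and $s_p\to3$ as $p\to\infty$. For $1\le s<s_p$, large $n$ and $\delta\le\varepsilon/n$, every $(s,\alpha)$-release for $n$-point subsets of $\ell_p$ has*
$$\alpha=\Omega\Big(\frac{s_p-s}{s_p-1}\,u\sqrt{n/\log n}\Big).$$

At larger stretch, what matters is compressibility. Call a class $\mathcal C$ *hereditary* if it is closed under relabeling and under taking submetrics. An *$(r,s)$-proximity graph* of $D$ contains every pair at distance at most $r$ and no pair at distance above $sr$.

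Let $b_{\mathcal C}(s,n)$ be the least integer $b\ge1$ with the following property. For each $m\le n$ and $r>0$, some list of at most $2^{bm}$ graphs contains an $(r,s)$-proximity graph of every $m$-point member of $\mathcal C$. Any encoding of these members with $bm$ bits and stretch $s$ provides such lists.

**Theorem 4.** *Let $\mathcal C$ be hereditary, and fix constants $s\ge1$ and $\gamma\in(0,1]$.*

1. *With $b=b_{\mathcal C}(s,n)$, the class has a release with stretch $(2s+1)(1+\gamma)$. Its error is $\widetilde O(u\sqrt b)$ if $\delta>0$, and $\widetilde O(ub)$ if $\delta=0$. The mechanism may be inefficient.*
2. *Suppose $\mathcal C$ is also closed under scaling and has an ε-DP $(s,\alpha)$-release on $m$ points for every $m\le n$. Then $b_{\mathcal C}((1+\gamma)s,n)=O((1+\alpha/u)\log n)$.*

So a hereditary class closed under scaling has a pure release with constant stretch and polylogarithmic error exactly when it compresses to polylogarithmically many bits per point at constant stretch. Theorems 3 and 4 are proved in Appendices D and E.

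## 6 Conclusion

For metrics of negative type, an arbitrarily small constant stretch reduces the cost of privacy from $\sqrt n$ to a polylogarithm, with no access to coordinates. For $\ell_p$ with $p>2$, input perturbation remains nearly optimal at small stretch. We have not determined the Euclidean trade-off for $\gamma<n^{-1/6}$, and the converse in Theorem 4 covers only pure privacy. Our logarithmic factors are large, and we make no claim about practical performance.

## A Technical Preliminaries

**Proposition A.1** (Bandeira & van Handel, 2016, Corollary 3.3)**.** *Let $Z$ be an $m\times m'$ matrix with independent centered entries bounded by $a$ in absolute value. Suppose it vanishes outside a fixed pattern with at most $d$ positions in each row and column. Then $\mathbb E\|Z\|_{\rm op}=O\big(a\sqrt d+a\sqrt{\log(m+m')}\big)$.*

**Proposition A.2** (Tardos, 2003; Bun et al., 2014)**.** *There are constants $C,c>0$ such that the following holds for $N\ge2$ and $m\ge CN^2\log N$. No algorithm that is $(1,c/N)$-DP under replacement of one row can, on every database in $\{0,1\}^{N\times m}$, output with probability $2/3$ a vector in $\{0,1\}^m$ that agrees with all constant columns.*

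## B Related Work

**Private distances and similarities.** The closest work is Anonymous (2026), whose Gaussian release is the best earlier entrywise bound we know in this model. Kenthapadi et al. (2013), Epasto et al. (2023) and Zou et al. (2026) take coordinates as input and protect small changes to them.

Cohen-Addad et al. (2024) release Gram matrices by perturbing and projecting; see also Razeghi & Rahimi (2026). Under our adjacency, the Frobenius bound of Cohen-Addad et al. gives root-mean-square error $\widetilde O((\Delta/\varepsilon)^{1/2})$. Such a bound does not control the few entries that determine a spanning tree. By Theorem 2 and the reduction in the proof of Theorem 1, the exponent $1/2$ is unattainable entrywise. Non-private metric compression is studied by Indyk & Wagner (2022).

**Techniques.** Combining an online learner with private tests follows Hardt & Rothblum (2010) and Gupta et al. (2012). Charging individuals only for positive answers is due to Kaplan et al. (2021) and was developed by Cohen & Lyu (2023); see also Feldman & Zrnic (2021). Lemma 3.2 is a weighted version of this idea.

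Lemma 3.3 is the standard analysis of matrix multiplicative weights (Tsuda et al., 2005; Hazan et al., 2012). The copy tests are perceptron steps (Novikoff, 1962). Appendix C builds on score attacks (Cai et al., 2023) and packing (Hardt & Talwar, 2010). Appendix D uses the one-moving-point reduction of Anonymous (2026). Appendix E uses halving (Littlestone, 1988), ball growing (Awerbuch & Peleg, 1990), and a sampling argument of Beimel et al. (2013).

To our knowledge, the tree of proxies, the recursion on dead points and the hard instances are new.

## C Proof of the Euclidean Lower Bound

**The hard instance.** Let $c_0\le1/4$ be a small constant, fixed below. Choose a prime $q$ between $\frac12(c_0/400\gamma)^2$ and $(c_0/400\gamma)^2$, and put $\kappa=c_0/\sqrt q$. Then $\gamma\le\kappa/400$ and $q^3+q^2\le n$. Taking $\gamma_0$ small makes $q$ as large as needed.

The *hubs* are the $q^2$ points of $\mathbb F_q^2$. The *clients* are the $q^3$ polynomials of degree at most two over $\mathbb F_q$. Join each client to the hubs on its graph, and call the resulting edge set $E$. Then $|E|=q^4$, clients have degree $q$, and hubs have degree $q^2$. Two clients share at most two hubs.

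View $x,y\in[-2,2]^E$ as client-by-hub matrices that vanish off $E$. Define a symmetric matrix $K$ with unit diagonal by
$$K_{gg'}=\kappa^2(xx^\top)_{gg'}\ \text{ for clients }g\ne g',\qquad K_{gw}=\kappa y_{gw}/2\ \text{ for a client }g\text{ and a hub }w.$$
All other off-diagonal entries are zero, including those of any remaining points. For a scale $r$, set
$$D(x,y)_{ij}=r\sqrt{2-2K_{ij}}.$$
Off the diagonal, $|K_{ij}|\le1/2$. So all distances lie in $[r,2r]$, and $D(x,y)$ is always a metric. The derivative of $D_{ij}$ in $K_{ij}$ has magnitude between $r/2$ and $r$.

**Lemma C.1.** *If $\kappa\|y-x\|_{\rm op}\le1$, then $D(x,y)$ is Euclidean.*

*Proof.* Assign the vector $\kappa x_g$ to client $g$, the vector $e_w/2$ to hub $w$, and zero to the remaining points. All squared norms are at most $1/4$. Then $K$ is the sum of their Gram matrix, a diagonal matrix with entries at least $3/4$, and a symmetric matrix with off-diagonal block $\kappa(y-x)/2$. The last has norm at most $1/2$, so $K\succeq0$. □

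**Decoding.** Suppose, for a contradiction, that $\alpha\le\kappa r/200$. For $e\in E$, let $\hat y_e\in[-2,2]$ be the value whose client–hub distance is closest to $\widehat D_e$. When the release is accurate,
$$|\hat y_e-y_e|\le\frac4{\kappa r}(2\gamma r+\alpha)\le0.04.\tag{2}$$

**Pure privacy.** Take $r=uq^2$. For $\theta\in\{\pm1\}^E$, the metric $D(\theta,\theta)$ is Euclidean. It differs from $D(0,0)$ by at most $uq/8$ on client–client pairs and by at most $uq^{3/2}$ on client–hub pairs.

Change the first kind of entry one client at a time, and the second kind one hub at a time. All distances stay in $[r,2r]$, so every intermediate matrix is a metric. For large $q$, the number of neighboring steps is at most
$$q^3\Big(\frac q{8\varepsilon}+1\Big)+q^2\Big(\frac{q^{3/2}}\varepsilon+1\Big)\le\frac{q^4}{2\varepsilon}.$$
By (2) and group privacy, each of the $2^{q^4}$ disjoint events $\{\operatorname{sign}\hat y=\theta\}$ has probability at least $\frac23e^{-q^4/2}$ on input $D(0,0)$. This is impossible. Hence $\alpha>\kappa r/200=\Omega(uq^{3/2})=\Omega(u/\gamma^3)$.

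**Approximate privacy.** Take the entrywise median of a constant number of runs, which reduces the failure probability to $1/2000$. By composition and group privacy, the resulting mechanism is $(O(1),O(1/n))$-DP for $\rho'$-neighbors, with absolute constants. For a large constant $C_0$, set
$$a=C_0/\sqrt q,\qquad b=C_0/q,\qquad r=\rho'q^{3/2}/C_0.$$
We may assume $a\le1$ and $b\le0.06$.

Let $\varphi(t)=\frac{15}{16}(1-t^2)^2$ on $[-1,1]$, and zero elsewhere. This is a continuously differentiable density. Its score is $\psi(t)=-\varphi'(t)/\varphi(t)=4t/(1-t^2)$. For $t\sim\varphi$,
$$\mathbb E\psi(t)=0,\qquad\mathbb E\,t\psi(t)=1,\qquad\mathbb E\psi(t)^2=10.$$
Draw all $\theta_e,\xi_e,\zeta_e$ independently from $\varphi$. Run the mechanism on $D(x,y)$, where
$$x=\theta+a\xi,\qquad y=\theta+b\zeta.$$

*Step 1: accuracy forces correlation with θ.* Proposition A.1 gives $\kappa\,\mathbb E\|y-x\|_{\rm op}=O(\kappa aq)=O(c_0C_0)$. Given $C_0$, choose $c_0$ so small that Lemma C.1 applies with probability at least $1-1/2000$.

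By (2), $|\hat y_e-\theta_e|\le0.1$ except with probability $1/1000$, and it is always at most 3. So $\mathbb E(\hat y_e-\theta_e)^2\le1/40$. By Cauchy–Schwarz,
$$\mathbb E[\hat y_e\psi(\theta_e)]\ge1-\sqrt{10/40}=1/2.\tag{3}$$

*Step 2: the correlation splits between the two channels.* Let $F(x,y)=\mathbb E[\hat y_e\mid x,y]$, extended by zero outside its domain. The shift of $(\theta_e,\xi_e,\zeta_e)$ by $(t,-t/a,-t/b)$ leaves $(x,y)$ unchanged. So the integral of $F$ against
$$\varphi(\theta_e+t)\,\varphi(\xi_e-t/a)\,\varphi(\zeta_e-t/b)$$
and the remaining densities does not depend on $t$. Since $F$ is bounded, we may differentiate at $t=0$. This gives
$$\mathbb E[\hat y_e\psi(\theta_e)]=\frac1a\mathbb E[\hat y_e\psi(\xi_e)]+\frac1b\mathbb E[\hat y_e\psi(\zeta_e)].\tag{4}$$

*Step 3: privacy bounds each channel.* Resampling $\xi$ on the edges of one client changes only that client's row and column. Each entry changes by at most $8\kappa^2ar\le\rho'$, because two clients share at most two hubs. Resampling $\zeta$ on the edges of one hub changes only that hub's row and column, by at most $\kappa br\le\rho'$.

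Fix a client $g$, and let $\hat y'$ be the output after resampling at $g$. It is independent of the original $(\xi_e)_{e\ni g}$. Condition on both inputs, apply privacy to the bounded nonnegative function $|\sum_{e\ni g}\hat y_e\psi(\xi_e)|$ of the output, and average. We obtain
$$\mathbb E\Big|\sum_{e\ni g}\hat y_e\psi(\xi_e)\Big|\le O(1)\,\mathbb E\Big|\sum_{e\ni g}\hat y'_e\psi(\xi_e)\Big|+O(1/n)\sum_{e\ni g}2\,\mathbb E|\psi(\xi_e)|\le C_1\sqrt q.$$
The last step uses that the sum involving $\hat y'$ has second moment at most $40q$. The same argument at a hub $w$ gives $\mathbb E|\sum_{e\ni w}\hat y_e\psi(\zeta_e)|\le C_1q$. Here $C_1$ is an absolute constant, independent of $C_0$ and $c_0$.

Summing (4) over $E$ and using (3),
$$\frac{q^4}2\le\frac{q^3\cdot C_1\sqrt q}a+\frac{q^2\cdot C_1q}b=\frac{2C_1}{C_0}\,q^4.$$
This is false for $C_0=5C_1$. Hence $\alpha>\kappa r/200=\Omega(\rho'q)=\Omega(u/\gamma^2)$, which proves Theorem 2. □

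## D Proof of the Lower Bound for p > 2

We have $s_p>1$ because $2^{p-2}>1$ and $\omega>0$. As $p\to\infty$, we have $\omega\to2$ and so $s_p\to3$.

**The hard instance.** Let $m=n-1$, and let $f,f',e_1,\dots,e_m$ be the standard basis of $\ell_p^{m+2}$. Given $t\in[0,1]^m$, define independent random vectors as follows. Put $V_0=-f'$. For $j\ge1$:

- with probability $1-t_j$, let $V_j=\pm f$ with a fair sign (type A);
- otherwise, let $V_j=2^{1-2/p}e_j+\omega f'$ (type B).

The probability space is finite, so $D_{ij}=(\mathbb E\|V_i-V_j\|_p^p)^{1/p}$ is an $\ell_p$ metric.

For distinct $i,j\ge1$, condition on the two types. The expectation of $\|V_i-V_j\|_p^p$ is $2^p/2$ for AA, $2\cdot2^{p-2}$ for BB, and $1+2^{p-2}+\omega^p$ for AB. All three equal $2^{p-1}$, so these distances do not depend on $t$.

On the other hand, $D_{0j}^p=2(1-t_j)+2s_p^pt_j$. After scaling, the distances $D_{0j}$ can therefore be set freely in any interval $[\Lambda,s_p\Lambda]$, with all other distances fixed.

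**Encoding a database.** Take $N=\Theta(\sqrt{n/\log n})$ as in Proposition A.2, and let $\Lambda=\rho'N/(s_p-1)$. Given a database with column sums $c_j$, set $D_{0j}=\Lambda+\rho'c_j$. Replacing one database row gives a $\rho'$-neighbor. The release is thus $(1,e/n)$-DP in the database, and $e/n\le c/N$ for large $n$.

On an accurate release, all-zero columns have $\widehat D_{0j}\le s\Lambda+\alpha$, and all-one columns have $\widehat D_{0j}\ge s_p\Lambda$. If $\alpha<(s_p-s)\Lambda$, thresholding contradicts Proposition A.2. This proves Theorem 3. □

## E Privacy and Compression

### E.1 Upper Bound

We use tests on single entries of $D$. Each has load 1 on its two endpoints. Assume for now that all answers are $a$-accurate.

**One radius.** For a radius $r$, we label every pair *near* or *far* so that
$$\text{near}\Rightarrow D_{ij}\le(2s+1)r+(s+4)a,\qquad\text{far}\Rightarrow D_{ij}\ge r-2a.\tag{5}$$
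We work in phases, starting with $A=[n]$. A phase on $m=|A|$ points has two stages.

*Stage 1.* Take the list of at most $2^{bm}$ graphs for radius $2r+a$. Scan the pairs of $A$, skipping any pair with a dead endpoint. A point dies after taking part in $8b$ yes tests in this stage.

- If at least half of the remaining graphs omit the pair, test $2r-D_{ij}$. On yes, delete those graphs and label the pair near. On no, label it far.
- Otherwise, test $D_{ij}-s(2r+a)-2a$. On yes, delete the graphs containing the pair and label it far. On no, label it near.

Abort if the list becomes empty. For $D\in\mathcal C$, a correct proximity graph is never deleted, so this does not happen.

Each yes at least halves the list. Without an abort there are thus at most $bm$ yes answers, and at most $m/4$ points die. Every pair within the surviving set $B$ has been labeled, and these labels satisfy
$$\text{near}\Rightarrow D_{ij}\le2sr+(s+3)a,\qquad\text{far}\Rightarrow D_{ij}\ge2r-a.\tag{6}$$

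*Stage 2.* For each dead point $i$, scan the points $y\in B$ that are not yet anchors, testing $r-D_{iy}$. At the first yes, stop and make that point the *anchor* $c$ of $i$. Then $D_{ic}\le r+a$.

Label $(i,c)$ near. For every other $y\in B$, give $(i,y)$ the label of $(c,y)$. The triangle inequality and (6) give (5). If $i$ finds no anchor, label its scanned pairs far, which also satisfies (5).

All unlabeled pairs lie among the dead points and the anchors. There are at most $m/2$ such points, and they form the next set $A$.

**All radii.** Spend half of the privacy budget on Laplace input perturbation. After a shift, this gives upper bounds on all distances with excess at most a public $\tau=\widetilde O(nu)$. Use the other half to run the procedure above for $r_t=u(1+\gamma)^t$, up to the first $r_J\ge\tau$.

For every sequence of answers, each point takes part in at most $8b+1$ yes tests per phase. So Lemma 3.2 applies with $\Delta=\rho$, $W=2$ and $S=\widetilde O(b)$. It gives $a=\widetilde O(u\sqrt b)$ for $\delta>0$, and $a=\widetilde O(ub)$ for $\delta=0$.

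Let $\widehat D_{ij}$ be the least upper bound supplied by the perturbation or by a near label in (5). If $D_{ij}+2a<r_J$, the pair is near at the first radius above $D_{ij}+2a$. That radius is at most $(1+\gamma)(D_{ij}+2a)+u$. Otherwise $\tau\le D_{ij}+2a$, and the perturbation gives $\widehat D_{ij}\le2D_{ij}+2a$. In both cases,
$$D_{ij}\le\widehat D_{ij}\le(2s+1)(1+\gamma)D_{ij}+O(a+u).$$
This proves part 1 of Theorem 4. □

### E.2 Converse

We may assume $\alpha\ge u$. By scaling, it suffices to treat $r=\alpha/\gamma$. On an accurate release, the pairs with $\widehat D_{ij}\le sr+\alpha$ form an $(r,(1+\gamma)s)$-proximity graph. Let $\Lambda=2r(\log_2n+1)$.

**Small diameter.** Let $D\in\mathcal C$ have $k$ points and diameter at most $\Lambda$. For any $t_1,\dots,t_k\ge0$, the off-diagonal entries $\min(\Lambda,D_{ij}+t_i+t_j)$ define a pseudometric. Raising one $t_i$ by $\rho$ at a time reaches the uniform metric with distance $\Lambda$ in $k\lceil\Lambda/\rho\rceil$ steps.

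By group privacy, the graph produced on the uniform metric is valid for $D$ with probability at least $\frac23e^{-\varepsilon k\lceil\Lambda/\rho\rceil}$. Validity depends only on which of three ranges contains each distance, so there are at most $3^{k^2}$ cases. By a union bound, some list of $\lceil2k^2e^{\varepsilon k\lceil\Lambda/\rho\rceil}\rceil$ sampled graphs covers them all. An index into this list takes $O(k(1+\Lambda/u))$ bits.

**Arbitrary diameter.** Given $m$ points, choose a remaining point and let $B_t$ be its ball of radius $tr$ among the remaining points. Take the least $t\ge0$ with $|B_{t+1}|\le2|B_t|$, so that $t\le\log_2m$. Record $B_{t+1}$ as a cluster, remove $B_t$, and repeat.

The clusters have diameter at most $\Lambda$ and total size at most $2m$. Each pair at distance at most $r$ lies in the cluster recorded when its first endpoint is removed. So the union of proximity graphs of the clusters is a proximity graph of $D$.

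Describing the clusters and their graphs takes $O(m\log m+m(1+\Lambda/u))$ bits. Hence $b_{\mathcal C}((1+\gamma)s,n)=O((1+\alpha/u)\log n)$, which proves part 2. □
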